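# Sharp Long-Distance Asymptotics for Sailboat Trajectory Optimization with a Positive Tacking Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model of Ciccarella, Dalang and Vinckenbosch, in which a sailboat with speed $v>0$ must reach a disc of radius $\eta\ge0$, the wind direction is a Brownian motion with variability $\sigma>0$, and each tack costs $c>0$. Their upper bound on the value function grows exponentially with the initial distance $r$. We replace it by an explicit linear bound. We then show that, up to an error of at most $C(c+\sigma^{-2})$ with $C$ an absolute constant, the value function is the sum of a linear term and a logarithmic term with explicit positive coefficients. For fixed parameters, we obtain its expansion to all orders as $r\to\infty$, in which only one additive constant is not computed. Finally, for large $r$, we locate the boundary of the tacking region to within any power of $1/r$.

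## 1. Introduction

A skipper on a long passage faces the same dilemma as an investor who pays a fee for each transaction. Reacting to every fluctuation is too expensive, and never reacting wastes the opportunities that fluctuations create. Ciccarella, Dalang and Vinckenbosch [5] proposed a model of this situation with four parameters: the wind variability $\sigma$, the boat speed $v$, the tacking cost $c$ and the target radius $\eta$. Its value function $V^{c,\eta}(r,\theta,a)$ is the least expected travel time, penalties included, from the position $(r,\theta)$ on tack $a$.

The main theorem of [5] (Theorem 5.13 there) states that this function is finite, and more precisely that
$$V^{c,\eta}(r,\theta,a)\le\Big(\sigma^{-2}\big(\alpha+\tfrac{3\pi}4\big)^2+c\Big)\Big(1+\frac2{p_0}\Big).\tag{1.1}$$
Here $0<\alpha\le\pi/8$, and $p_0$ is the probability that the wind turns by less than $\alpha/2$ during a certain period longer than $r/v$. The Brownian small ball estimate gives $1/p_0\ge\frac\pi4e^{32\sigma^2r/v}$. The bound (1.1) is therefore exponentially large for long races, and it also diverges as $\sigma\downarrow0$. Our objective is to find the true size of $V^{c,\eta}$.

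The closest earlier result concerns $c=0$. In that case, Ciccarella [4] described the asymptotic shape of the value function by a coupling argument for a linear parabolic equation, and found that a distant boat approaches the target at speed $(\frac12+\frac{\sqrt2}\pi)v$. When $c>0$, the tacking region is itself unknown. The resulting free boundary problem, which goes back to [12], is left open in [5, Appendix B]. Related models have been solved numerically in [8, 10].

*Main results of the paper*

We work with $c>0$ and $\eta\ge0$. We keep the rule of [5] that the boat must tack on a certain half-line (see Definition 2.1). Theorem 3.1 gives the explicit bound
$$V^{c,\eta}(r,\theta,a)\le2c+8\,(1+3c\sigma^2)\,\frac rv .$$
Theorem 5.2 gives an absolute constant $C$ such that, for all parameters and all starting positions outside the target,
$$\Big|V^{c,\eta}(r,\theta,a)-\lambda\,\frac{r-\eta}v-\frac\kappa{\sigma^2}\log\frac{v+\sigma^2r}{v+\sigma^2\eta}\Big|\le C\,(c+\sigma^{-2}).\tag{1.2}$$
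The coefficients $\lambda$ and $\kappa$ are explicit positive functions of $c\sigma^2$. An explicit strategy is optimal up to an error of the same order, however long the race.

For fixed parameters, Theorem 6.2 refines (1.2) into an expansion to all orders in $1/r$. Every term except one additive constant is given by a recursion. Theorem 7.2 then locates the boundary of the tacking region, the *stochastic laylines* of [5], for large $r$. Their limiting position lies before the ordinary laylines if and only if $c\sigma^2<\pi(4-\pi)/(\pi+2)$.

Several classical ideas enter the proofs. The leading term comes from an ergodic switching problem; see [1] for a general theory of such problems. We use correctors as in the perturbed test function method [7] and its application to transaction costs [11]. Section 6 adapts Doeblin's minorization argument, and Section 7 uses the usual quadratic barrier for obstacle problems [3].

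*Organization of the paper*

Section 2 recalls the control problem, and Section 3 proves the linear bound. In Section 4, we construct approximate solutions of the Hamilton–Jacobi–Bellman (HJB) equation. These yield (1.2) in Section 5 and the full expansion in Section 6. Section 7 treats the tacking region.

## 2. Formulating the control problem

In this section, we rewrite the model using the two symmetries noted in [5, Section 5], and we record two tools.

*Equations of motion*

In the frame that rotates with the wind, the boat has polar coordinates $(r,\theta)$ and is on tack $a=1$ (starboard) or $a=-1$ (port). Let $\phi\in[-\pi,\pi]$ be congruent modulo $2\pi$ to $\theta-\frac{3\pi}4$ if $a=1$, and to $\theta+\frac\pi4$ if $a=-1$. Set $x=|\phi|$ and
$$f(x)=\cos\big((x-\tfrac\pi4)^+\big),\qquad g(x)=\sin\big((x-\tfrac\pi4)^+\big)=-f'(x).$$
Equations (2.10)–(2.12) of [5] become
$$dR_t=-vf(X_t)\,dt,\qquad d\Theta_t=v\,\mathrm{sgn}(\phi_t)\,\frac{g(X_t)}{R_t}\,dt+\sigma\,dB_t,\tag{2.1}$$
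where $X_t=|\phi_t|$ and $B$ is a standard Brownian motion. A tack replaces $x$ by $\pi-x$.

When $x\le\frac\pi4$, the boat heads straight for the target. The value $x=\frac{3\pi}4$ corresponds to the layline. The value $x=\pi$ corresponds to the half-line $d^a$ on which [5] requires a tack.

We write $Z_t=(R_t,X_t)$, $Z_{0-}=z=(r,x)$, $T_\rho=\inf\{t:R_t\le\rho\}$ and $\tau=T_\eta$.

**Definition 2.1.** A *strategy* is a right-continuous $\{1,-1\}$-valued process $A$, with $A_{0-}=a$, which has finitely many jumps on bounded intervals and is adapted to the augmented filtration of $B$. Let $N_t$ be its number of jumps in $[0,t]$. The strategy is *admissible* if a.s. $X_t<\pi$ for $0\le t<\tau$, and
$$J(z,A):=\mathbb E_z[\tau+cN_\tau]<\infty .$$
The *value function* $V=V^{c,\eta}$ is the infimum of $J$ over admissible strategies.

Each tack is thus charged $c$, as in the HJB equation and the estimates of [5]. By symmetry, $V$ depends on $(\theta,a)$ only through $x$. By Brownian scaling,
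$$V^{c,\eta}_{\sigma,v}(r,x)=\sigma^{-2}\,V^{c\sigma^2,\ \eta\sigma^2/v}_{1,1}(r\sigma^2/v,\,x).\tag{2.2}$$
**From now on, $\sigma=v=1$, except in statements that display these parameters.**

Between tacks, the generator is
$$\mathcal Lu=\tfrac12u_{xx}-f(x)u_r+\frac{g(x)}r\,u_x .$$
Functions of $x$ are always regarded as even functions of $\phi$, so that $x=0$ is an interior point.

*Two tools*

**Lemma 2.2.** *The function $V$ is universally measurable. Let $A$ be a strategy and $S$ a stopping time such that a.s., $S<\tau$ and $X_t<\pi$ for $0\le t\le S$. Then*
$$V(z)\le\mathbb E_z[S+cN_S+V(Z_S)].$$
*If $A$ is admissible, then the right-hand side is at most $J(z,A)$.*

*Proof.* We work on Wiener space, with the signed angle $\phi$, and identify a strategy with its sequence of tacking times. Sequences of $[0,\infty]$-valued stopping times form a Polish space for coordinatewise convergence in probability. Its elements have versions that are jointly Borel in the element and the path: take the first member of a countable dense set that lies within distance $2^{-k}$, and pass to the a.s. limit in $k$.

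The noise in (2.1) is additive. Between tacks, (2.1) is therefore an ordinary differential equation for each path, with locally Lipschitz coefficients in $\{r>\eta,\ |\phi|<\pi\}$. Set the payoff to $+\infty$ on paths that violate Definition 2.1. It is then a Borel function of the initial state, the tacking times and the path, so $J$ is Borel by Fubini's theorem.

The partial infimum of a nonnegative Borel function on a product of Polish spaces is universally measurable, and it has universally measurable $\varepsilon$-minimizers [2, Propositions 7.47 and 7.50]. Let $z\mapsto A^z$ be such a selection, made Borel by a modification on a null set for the law of $Z_S$. Follow $A$ up to time $S$, and then $A^{Z_S}$ driven by $B_{S+\cdot}-B_S$, cancelling two simultaneous tacks if necessary. By independence and Fubini's theorem, this strategy is adapted and costs at most $\mathbb E_z[S+cN_S+V(Z_S)]+\varepsilon$.

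Conversely, let $A$ be admissible and freeze the path up to time $S$, as in [6]. For almost every such path, the rest of $A$ is an admissible strategy from $Z_S$. Its conditional cost is therefore at least $V(Z_S)$. ∎

**Lemma 2.3.** *Let $0<\rho<r$, $\rho\ge\eta$ and $k\in\mathbb R$. Let $u$ be Lipschitz on bounded subsets of $[\rho,\infty[\,\times[0,\pi]$. Suppose that $\mathcal Lu\ge k$, in the sense of distributions, on an open subset of $\{r>\rho,\ |\phi|<\pi\}$ in which the boat remains during $[0,T_\rho[$. Then, for $S=t_0\wedge T_\rho$ with $t_0<\infty$,*
$$\mathbb E_z[u(Z_S)]\ge u(z)+k\,\mathbb E_z[S]+\mathbb E_z\Big[\sum_{0\le t\le S}\big(u(Z_t)-u(Z_{t-})\big)\Big],$$
*provided that $\mathbb E_z[N_S]<\infty$ or that all terms of the sum are nonnegative.*

*Proof.* The second-order coefficient of $\mathcal L$ is constant and the others are Lipschitz. The mollifications $u_\varepsilon$ of $u$ therefore satisfy $\mathcal Lu_\varepsilon\ge k-O(\varepsilon)$ on compact subsets of the open set. Apply Itô's formula between two consecutive tacks, stopping on exit from such a compact set. Let $\varepsilon\downarrow0$, exhaust the open set, and sum over the tacks. These limits are justified because $R_t\le r+t_0$, so that $u(Z_t)$ is bounded on $[0,S]$. ∎

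## 3. A linear upper bound on the value function

Let $\beta$ be a continuous function of $r$ with values in $]\frac\pi2,\pi]$. The *threshold strategy* $A^\beta$ tacks whenever $X_{t-}\ge\beta(R_t)$. It satisfies $X_t<\pi$. For $\rho>0$, it makes finitely many tacks in $[0,t_0\wedge T_\rho]$, because the drift of $\Theta$ is bounded there and $\Theta$ must move by a fixed positive amount between tacks.

In this section we take $\beta\equiv\frac{5\pi}6$. As in [5], the boat overshoots the layline by a fixed angle. We analyze this strategy with a Lyapunov function.

**Theorem 3.1.** *For all $\sigma,v,c>0$, all $r>\eta\ge0$ and all $(\theta,a)$, the strategy $A^{5\pi/6}$ is admissible and satisfies $\mathbb E[\tau]\le8r/v$ and $\mathbb E[N_\tau]\le2+3\sigma^2\,\mathbb E[\tau]$. In particular,*
$$V^{c,\eta}(r,\theta,a)\le2c+8\,(1+3c\sigma^2)\,\frac rv .$$

*Proof.* Define
$$P(x)=\begin{cases}\frac23+\frac2\pi\big(x^2-\frac{\pi^2}{16}\big),&0\le x\le\frac\pi4,\\[2pt] \frac23f(x)+g(x),&\frac\pi4\le x\le\frac{5\pi}6,\end{cases}$$
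and let $P$ be constant beyond $\frac{5\pi}6$. On $[0,\frac{5\pi}6]$, this function is $C^1$ and $0<P<2$. Also, $P(\frac{5\pi}6)>\frac23>P(\frac\pi6)$. For $Q=r^2+2rP(x)$,
$$\mathcal LQ=-2(fP-gP')-r(2f-P'').$$

On $[0,\frac\pi4[$, we have $fP-gP'\ge\frac23-\frac\pi8>\frac14$ and $2f-P''=2-\frac4\pi>\frac14$. On $]\frac\pi4,\frac{5\pi}6[$, we have $fP-gP'=\frac23$, and $2f-P''=\frac83f+g$ is bounded below by its endpoint value $\cos\frac\pi{12}-\frac83\sin\frac\pi{12}>\frac14$. Hence $\mathcal LQ\le-(r+2)/4$ for $x<\frac{5\pi}6$.

Let $L=\sqrt{Q+4}-2$. Since $Q+4\le(r+2)^2$ and the square root is concave,
$$0\le L\le r,\qquad\mathcal LL\le\frac{\mathcal LQ}{2\sqrt{Q+4}}\le-\frac18 .$$
Moreover, $L$ decreases at a tack from $\frac{5\pi}6$ to $\frac\pi6$. If $x<\frac{5\pi}6$, then Lemma 2.3 applied to $-L$ gives $\mathbb E_z[S]\le8r$, for $S=t_0\wedge T_\rho$ and $\rho>\eta$.

Next, let $\chi(x)=\frac{144}{5\pi^2}\big((x\wedge\frac\pi4)^2-\frac{\pi^2}{36}\big)$. This function takes values in $[-\frac45,1]$ and drops by $1$ at each tack. Its kink is concave, so $\mathcal L\chi\le3$. Lemma 2.3 gives
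$$\mathbb E_z[N_S]\le\chi(x)+\tfrac45+3\,\mathbb E_z[S].$$

If $x\ge\frac{5\pi}6$, then the boat tacks at once, and we apply these estimates at $\pi-x$, where $\chi\le0$. In both cases, we conclude by letting $t_0\uparrow\infty$ and $\rho\downarrow\eta$, and by using (2.2). ∎

## 4. Approximate solutions of the HJB equation

For a function $u$ of $x$ and for $y\in[0,\frac\pi2]$, set
$$\Delta u(y)=u(\tfrac\pi2+y)-u(\tfrac\pi2-y).$$
The HJB equation requires $\mathcal Lu+1\ge0$ and $|\Delta u|\le c$. Define the *envelope* $u^*$ by $u^*=u$ on $[0,\frac\pi2]$ and
$$u^*(\tfrac\pi2+y)=u(\tfrac\pi2-y)+\max_{0\le y'\le y}\Delta u(y').$$
Then $\|u_1^*-u_2^*\|_\infty\le3\|u_1-u_2\|_\infty$. For functions of $(r,x)$, both operations are performed at fixed $r$.

*The linear term*

Let $F(x)=2\int_0^x(x-t)f(t)\,dt$ and $D=\Delta F$. Explicitly,
$$D(y)=\begin{cases}\pi y+2\sqrt2\sin y,&0\le y\le\frac\pi4,\\[2pt] 2-\frac{\pi^2}{16}+\frac{3\pi}2y-y^2-2\cos(y+\frac\pi4),&\frac\pi4\le y\le\frac\pi2.\end{cases}$$
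We have $D''=-2s$, where $s=-\Delta f$ equals $\sqrt2\sin y$ on the first interval and $1-\cos(y+\frac\pi4)$ on the second. By concavity,
$$s(y)\ge y,\qquad D'(y)\ge\tfrac\pi2+\sqrt2,\qquad 4.9\,y\le D(y)\le(\pi+2\sqrt2)\,y.\tag{4.1}$$

Far from the target, $X$ behaves between tacks like a Brownian motion reflected at $0$. Such a process goes from $\frac\pi2-y$ to $\frac\pi2+y$ in mean time $2\pi y$, and the mean distance gained meanwhile is $D(y)$. This motivates the definition
$$\lambda=\min_{0<y\le\pi/2}\frac{c+2\pi y}{D(y)}.\tag{4.2}$$
By (4.1), $\lambda\ge1$, and $\lambda/(1+c)$ lies between two positive absolute constants.

The derivative of the ratio in (4.2) has the sign of $\Gamma(y)-c$, where $\Gamma(y)=2\pi\big(D(y)/D'(y)-y\big)$ is strictly increasing and $\Gamma(0)=0$. Set
$$c_1=\Gamma(\tfrac\pi4)=\frac{\pi(4-\pi)}{\pi+2}\approx0.5245,\qquad c_2=\Gamma(\tfrac\pi2)\approx6.406.$$
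The unique minimizer in (4.2) is $\delta=\Gamma^{-1}(c\wedge c_2)$. We define
$$b=\tfrac\pi2+\delta,\qquad w_0(x)=\lambda F(x)-x^2 .$$
The function $\Delta w_0(y)=\lambda D(y)-2\pi y$ is strictly concave and attains its maximum $c$ at $\delta$. Therefore $w_0^*(x)=w_0(x)$ for $x\le b$, and $w_0^*(x)=c+w_0(\pi-x)$ for $x\ge b$.

*The logarithmic term*

Given numbers $\lambda_1,\lambda_2,\dots$, define for $j\ge1$
$$w_j''=2\lambda_jf-2gw_{j-1}'-2(j-1)fw_{j-1},\qquad w_j(0)=w_j'(0)=0.\tag{4.3}$$
We choose $\lambda_1=\kappa$ so that $\Delta w_1(\delta)=0$. With $e(x)=\min(2\delta,\,b-x)$, this means that
$$\kappa=\frac2{D(\delta)}\int_0^bg(x)\,w_0'(x)\,e(x)\,dx.\tag{4.4}$$

**Lemma 4.1.** *We have $0<\kappa\le C\lambda$, with $C$ absolute. If $c\le c_2$, then*
$$\kappa=\frac4{c+2\pi\delta}\int_0^b\big(\lambda f(x)-1\big)^2e(x)\,dx.$$

*Proof.* The upper bound follows from (4.1), $e\le2\delta$ and $|w_0'|\le C\lambda$. Let $p=w_0'$, so that $p'=2(\lambda f-1)$ and $p''=-2\lambda g$. Since $p(0)=e(b)=0$, integration by parts gives
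$$\lambda D(\delta)\,\kappa=-\int_0^bp''p\,e\,dx=\int_0^b(p')^2e\,dx-\tfrac12\big(p(b)^2-p(\pi-b)^2\big).$$
If $c\le c_2$, then $p(b)+p(\pi-b)=(\Delta w_0)'(\delta)=0$. As $\lambda D(\delta)=c+2\pi\delta$, the formula follows.

If $c>c_2$, then $p(\pi)=(\Delta w_0)'(\frac\pi2)>0$. Since $p$ is concave, it is positive on $]0,\pi]$, and (4.4) gives $\kappa>0$. ∎

*Higher-order terms*

For $n\ge1$, let
$$\Phi_n(r,x)=\lambda r+\kappa\log r-\sum_{j=2}^n\frac{\lambda_j}{j-1}\,r^{1-j}+\sum_{j=0}^nw_j(x)\,r^{-j}.$$
By (4.3),
$$\mathcal L\Phi_n+1=r^{-n-1}\,(gw_n'+nfw_n).\tag{4.5}$$

Until the end of Section 5, we treat two settings together. The constants $C$ and $r_0\ge1$ may increase from line to line.

- **(U)** Here $n=1$, the cost $c>0$ is arbitrary, and $C$ and $r_0$ are absolute.
- **(F)** Here $c>0$ and $n\ge1$ are fixed, and $C$ and $r_0$ may depend on them.

In both settings, for $j\le n$, the functions $w_j$, $w_j'$ and $w_j''$ are bounded and Lipschitz with constant $C\lambda$. In particular, $|\Delta w_j(y)|+|(\Delta w_j)''(y)|\le C\lambda y$. Since $(\Delta w_0)''=-2\lambda s$, we obtain
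$$\partial_y^2\Delta\Phi_n(r,y)\le-\lambda y\qquad\text{for }r\ge r_0.\tag{4.6}$$
We will also use the following consequence of Taylor's formula. If $H''(y)\le-\lambda y$ on $[0,\frac\pi2]$, then for $d$ and $y$ in this interval,
$$H(y)\le H(d)+H'(d)(y-d)-\tfrac\lambda3\,d\,(y-d)^2.\tag{4.7}$$
Indeed, $\int_d^y(y-t)\,t\,dt=(y-d)^2(y+2d)/6$.

For large $r$, let $\delta_n(r)$ be the unique maximizer of $\Delta\Phi_n(r,\cdot)$ and let $m_n(r)$ be the maximum. Set $\beta_n(r)=\frac\pi2+\delta_n(r)$.

**Lemma 4.2.** *Fix $c>0$. For large $r$, the functions $\delta_n$ and $m_n$ are convergent power series in $1/r$, with constant terms $\delta$ and $c$. The numbers $\lambda_2,\lambda_3,\dots$ can be chosen recursively, in exactly one way, so that $m_n(r)=c+O(r^{-n-1})$ for all $n\ge1$.*

*Proof.* Put $\varepsilon=1/r$ and $H(\varepsilon,y)=\sum_{j\le n}\varepsilon^j\Delta w_j(y)$. On each of $[0,\frac\pi4]$ and $[\frac\pi4,\frac\pi2]$, every $\Delta w_j$ is the restriction of an entire function. Since $\delta$ is the unique maximizer of $H(0,\cdot)$, we have $\delta_n\to\delta>0$ as $\varepsilon\downarrow0$.

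The polynomials $H_y(\varepsilon,\frac\pi4)$ and $H_y(\varepsilon,\frac\pi2)$ have constant signs for small $\varepsilon>0$. By concavity, either $\delta_n\equiv\frac\pi2$ for small $\varepsilon$, or $\delta_n$ is a zero of $H_y$ that stays in one of the two closed intervals. In the second case, the analytic implicit function theorem applies to the extension of $H$ from that interval, because $H_{yy}(0,\delta)<0$. This proves the first assertion.

Set $m_0\equiv c$ and $\delta_0\equiv\delta$. Suppose that $m_{n-1}=c+O(\varepsilon^n)$, so that $m_{n-1}=c+\mu\varepsilon^n+O(\varepsilon^{n+1})$ for some $\mu$. We have
$$m_{n-1}+\varepsilon^n\Delta w_n(\delta_{n-1})\le m_n\le m_{n-1}+\varepsilon^n\Delta w_n(\delta_n).$$
Hence $m_n=c+\varepsilon^n\big(\mu+\Delta w_n(\delta)\big)+O(\varepsilon^{n+1})$. The number $\Delta w_n(\delta)$ is an affine function of $\lambda_n$ with slope $D(\delta)>0$, so exactly one value of $\lambda_n$ cancels the term in $\varepsilon^n$. For $n=1$, this value is $\kappa$. ∎

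We fix these values of $\lambda_j$. Let $\beta\equiv b$ in setting (U), and $\beta=\beta_n$ in setting (F).

**Lemma 4.3.** *In both settings, the following hold for $r\ge r_0$.*

*(a) We have $\Delta\Phi_n(r,y)\le c+C\lambda y\,r^{-n-1}$ for all $y$, and $\Delta\Phi_n(r,y)\ge c-C\lambda y\,r^{-n-1}$ for $y=\beta(r)-\frac\pi2$.*

*(b) Up to an error of at most $C\lambda r^{-n}$, the envelope $\Phi_n^*(r,x)$ equals $\Phi_n(r,x)$ for $x\le\beta(r)$, and $c+\Phi_n(r,\pi-x)$ for $x\ge\beta(r)$.*

*Proof.* In setting (F), both parts follow from (4.6), Lemma 4.2, and the fact that $\Delta\Phi_n(r,y)\le c$ for $y\le\delta/2$ and large $r$.

In setting (U), part (b) follows from the formula for $w_0^*$ and the bound $|w_1|\le C\lambda$. For (a), note that $\Delta\Phi_1(r,\delta)=c$. The function $\Delta w_1$ vanishes at $0$ and at $\delta$, so Rolle's theorem gives $|(\Delta w_1)'(\delta)|\le C\lambda\delta^2$. Also, $(\Delta w_0)'(\delta)(y-\delta)\le0$ because $\delta$ is a maximizer. By (4.7),
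$$\Delta\Phi_1(r,y)\le c+\frac{C\lambda\delta^2}r\,|y-\delta|-\frac{\lambda\delta}3\,(y-\delta)^2 .$$
If $y\le\delta/2$ and $r\ge6C$, then the right-hand side is at most $c$. If $y\ge\delta/2$, then it is at most $c+\frac34C^2\lambda\delta^3r^{-2}$, and $\delta^3\le5y$. ∎

## 5. Matching upper and lower bounds

In this section, we perturb $\Phi_n$ so that the inequalities needed in Lemma 2.3 hold exactly. We will use the following identity. If $\hat u(r,x)=u(r,\pi-x)$ and $x=\frac\pi2+y$, then
$$\mathcal L\hat u(r,x)=\Big[\mathcal Lu+s(y)\,u_r-\frac{g(x)+g(\pi-x)}r\,u_x\Big](r,\pi-x).\tag{5.1}$$

**Proposition 5.1.** *In either setting, let $r>\rho\ge r_0\vee\eta$ and $T=T_\rho$.*

*(a) For an admissible strategy, let $N'$ be the number of tacks in $[0,T]$ made from a state with $x\le\frac\pi2$. Then*
$$\mathbb E_z[T+cN_T+\Phi_n^*(Z_T)]\ge\Phi_n^*(z)+c\,\mathbb E_z[N']-C\lambda\rho^{-n}.$$

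*(b) Under $A^\beta$, the time $T$ is a.s. finite and*
$$\mathbb E_z[T+cN_T+\Phi_n^*(Z_T)]\le\Phi_n^*(z)+C\lambda\rho^{-n}.$$

*Proof.* Let $\Xi(r,x)=r^{-n-1}\big(2F(x)-x^2\big)-\frac2nr^{-n}$. A direct computation and (4.1) give
$$\mathcal L\Xi=-r^{-n-1}+O(r^{-n-2}),\qquad\Delta\Xi(r,y)\ge3y\,r^{-n-1}.$$
Set $\Phi^\pm=\Phi_n\pm M\lambda\,\Xi$. By (4.5) and Lemma 4.3(a), we can choose first $M$ and then $r_0$ so that, for $r\ge r_0$,
$$\mathcal L\Phi^++1\le0\le\mathcal L\Phi^-+1,\qquad\Delta\Phi^-\le c\le\Delta\Phi^+\big(r,\beta(r)-\tfrac\pi2\big).\tag{5.2}$$
After increasing $r_0$ and $C$, we also have $|\Phi^\pm-\Phi_n|\le C\lambda r^{-n}$ and
$$\Phi_r^-\ge\tfrac\lambda2,\qquad|\Phi^-_{xx}|\le C\lambda,\qquad\partial_y^2\Delta\Phi^-\le-\lambda y,\qquad|\partial_r\Delta\Phi^-|\le C\lambda y\,r^{-2}.\tag{5.3}$$
In setting (U), all these constants are absolute.

(a) Let $W=(\Phi^-)^*$. This function is Lipschitz on bounded sets, and it satisfies $0\le\Delta W\le c$ and $|W-\Phi_n^*|\le C\lambda r^{-n}$. We claim that $\mathcal LW+1\ge0$ in the sense of distributions.

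Let $d(r)$ and $m(r)$ be the maximizer and the maximum of $\Delta\Phi^-(r,\cdot)$. By strict concavity, $d$ is continuous. For $x<\frac\pi2+d(r)$, we have $W=\Phi^-$, and (5.2) applies.

For $x=\frac\pi2+y$ with $y>d(r)$, we have $W(r,x)=m(r)+\Phi^-(r,\pi-x)$. In this region,
$$\Phi^-_x(r,x)+\Phi^-_x(r,\pi-x)=\partial_y\Delta\Phi^-(r,y)\le0,$$
and therefore
$$2\,\Phi_x^-(r,\pi-x)\le\Phi^-_x(r,\pi-x)-\Phi^-_x(r,x)\le C\lambda y.$$
For almost every $r$, we also have $|m'(r)|=|\partial_r\Delta\Phi^-(r,d(r))|\le C\lambda y\,r^{-2}$. Since $g\ge0$ and $s(y)\ge y$, relations (5.1)–(5.3) give, almost everywhere in this region,
$$\mathcal LW+1\ge\tfrac12\lambda y-C\lambda y/r .$$
The right-hand side is nonnegative for $r\ge r_0$.

Finally, if $d(r)<\frac\pi2$, then the jump of $W_x$ at $x=\frac\pi2+d(r)$ equals $-\partial_y\Delta\Phi^-(r,d(r))\ge0$. The singular part of $W_{xx}$ is therefore nonnegative, and the claim is proved.

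At each tack, $c+W(Z_t)-W(Z_{t-})\ge0$, and this quantity is at least $c$ if $X_{t-}\le\frac\pi2$. We apply Lemma 2.3 to $W$ and let $t_0\to\infty$. Dominated convergence applies because $W$ has linear growth and $R_t\le r+\tau$ for $t\le T$. This proves (a).

(b) Suppose that $x<\beta(r)$. By (5.2), $\Phi^+$ drops by at least $c$ at each tack of $A^\beta$. It is also bounded below on $\{r\ge\rho\}$. Lemma 2.3 applied to $-\Phi^+$, together with Fatou's lemma, shows that $T<\infty$ a.s. and that
$$\mathbb E_z[T+cN_T+\Phi^+(Z_T)]\le\Phi^+(z).$$
If $x\ge\beta(r)$, then we apply this inequality at $(r,\pi-x)$ and add the cost of the initial tack. Since $X_T<\beta(\rho)$, Lemma 4.3(b) gives the result in both cases. ∎

**Theorem 5.2.** *There is an absolute constant $C$ such that for all $\sigma,v,c>0$, all $r>\eta\ge0$ and all $(\theta,a)$,*
$$\Big|V^{c,\eta}(r,\theta,a)-\lambda\,\frac{r-\eta}v-\frac\kappa{\sigma^2}\log\frac{v+\sigma^2r}{v+\sigma^2\eta}\Big|\le C\,(c+\sigma^{-2}).$$
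*Here $\lambda$, $\kappa$ and $b$ are those of Section 4, with $c$ replaced by $c\sigma^2$. For a suitable absolute constant $r_0$, the same estimate holds for the cost of the strategy that follows $A^b$ until the distance is at most $r_0v/\sigma^2$, and $A^{5\pi/6}$ from then on.*

*Proof.* By (2.2), we may assume that $\sigma=v=1$. We use setting (U). If $r\le r_0$, then every term is at most $C(1+c)$, by Theorem 3.1 and Lemma 4.1.

Otherwise, let $\rho=r_0\vee\eta$ and $T=T_\rho$. We have $|\Phi_1^*-\lambda r-\kappa\log r|\le C\lambda$. By Proposition 5.1, the quantity
$$\mathbb E_z[T+cN_T]-\lambda(r-\rho)-\kappa\log(r/\rho)$$
is at least $-C\lambda$ for every admissible strategy, and at most $C\lambda$ for $A^b$.

The cost incurred after time $T$ is nonnegative. For the strategy of the statement, it vanishes if $\rho=\eta$. Otherwise its mean is at most $C(1+c)$, by Theorem 3.1 and the strong Markov property. To conclude, observe that $\rho-\eta$ and $\big|\log\frac r\rho-\log\frac{1+r}{1+\eta}\big|$ are bounded by absolute constants. ∎

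**Remark 5.3.** Since $\lambda$ is comparable to $1+c\sigma^2$, Theorem 3.1 is sharp up to an absolute factor as $r\to\infty$. As $c\downarrow0$, we have $1/\lambda\to\frac12+\frac{\sqrt2}\pi$, in agreement with [4]. The zero-cost value function satisfies $V^\eta\le V^{c,\eta}$ for every $c>0$. The upper bounds of Theorems 3.1 and 5.2 therefore pass to $V^\eta$ in this limit, including when $\eta=0$.

## 6. Expanding the value function to all orders

From now on, $c>0$, $\eta\ge0$ and $n\ge1$ are fixed, we use setting (F), and constants may depend on these three parameters. For $\rho\ge\rho_0:=r_0+\eta$, define
$$U=V-\Phi_n^*,\qquad\overline U(\rho)=\sup_xU(\rho,x),\qquad\underline U(\rho)=\inf_xU(\rho,x).$$
By Theorem 5.2, $U$ is bounded on $\{r\ge\rho_0\}$. For $r>\rho\ge\rho_0$ and $T=T_\rho$, Lemma 2.2 and Proposition 5.1 give
$$U(z)\le\mathbb E_z[U(\rho,X_T)]+C\rho^{-n}\qquad\text{under }A^{\beta_n},\tag{6.1}$$
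$$U(z)\ge\inf_{A\text{ admissible}}\mathbb E_z[U(\rho,X_T)+cN']-C\rho^{-n}.\tag{6.2}$$

To show that $U$ has a limit, we need a mixing property that holds for all strategies at once. It comes from the region $x<\frac\pi4$, which no admissible strategy can avoid.

**Lemma 6.1.** *There is $q\in\,]0,1[$ such that, for $\rho\ge\rho_0$,*
$$\overline U(\rho+3)-\underline U(\rho+3)\le(1-q)\big(\overline U(\rho)-\underline U(\rho)\big)+C\rho^{-n}.$$

*Proof.* Start at distance $\rho+3$, and use either an admissible strategy or $A^{\beta_n}$. Let $S$ be the first time at which $\Theta\in\frac{3\pi}4+\pi\mathbb Z$. On $[0,1]$, the drift of $\Theta$ is bounded by $1$. Hence
$$\mathbb P_z\{S\le1\}\ge\mathbb P\{B_1\ge\pi+1\}>0.$$
On $\{S\le1\}$, we have $X_S\in\{0,\pi\}$. Since $X_S<\pi$, it follows that $X_S=0$. Moreover, $h:=R_S-\rho$ belongs to $[2,4]$.

Let $B'_t=B_{S+t}-B_S$ and
$$E=\Big\{S\le1,\ \sup_{t\le h}|B'_t|<\tfrac\pi4\Big\}.$$
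Brownian motion started at $0$ and killed at $\pm\frac\pi4$ has a density that is bounded below on $I=[0,\frac\pi8]$ at all times in $[2,4]$. By the strong Markov property, there is an absolute constant $q_1\in\,]0,1[$ such that, for every universally measurable $\psi\ge0$,
$$\mathbb E_z\big[1_E\,\psi(|B'_h|)\big]\ge q_1\int_I\psi(x)\,dx.\tag{6.3}$$

Recall that $f=1$ and $g=0$ on $[0,\frac\pi4]$. On $E$, there are thus two possibilities. If the boat does not tack during $]S,S+h]$, then $T=S+h$ and $X_T=|B'_h|$. If it does, then its first such tack is made from $x<\frac\pi4$ and no later than $T$, so $N'\ge1$.

Under $A^{\beta_n}$, only the first possibility occurs. By (6.1) and (6.3),
$$\overline U(\rho+3)\le\overline U(\rho)-q_1\int_I\big(\overline U(\rho)-U(\rho,x)\big)\,dx+C\rho^{-n}.$$
Taking both possibilities into account, (6.2) and (6.3) give
$$\underline U(\rho+3)\ge\underline U(\rho)+q_1\int_I\min\big(c,\ U(\rho,x)-\underline U(\rho)\big)\,dx-C\rho^{-n}.$$
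Since $U$ is bounded, the minimum is at least $q_2\big(U(\rho,x)-\underline U(\rho)\big)$ for some constant $q_2\in\,]0,1]$. Subtracting the two inequalities proves the lemma with $q=q_1q_2\pi/8$. ∎

**Theorem 6.2.** *Let $\sigma=v=1$, $c>0$ and $\eta\ge0$. There is a constant $K=K(c,\eta)$ such that for every $n\ge1$,*
$$\sup_{0\le x\le\pi}\big|V(r,x)-K-\Phi_n^*(r,x)\big|=O(r^{-n})\qquad\text{as }r\to\infty.\tag{6.4}$$
*In particular, uniformly in $x$,*
$$V(r,x)=\lambda r+\kappa\log r+K+w_0^*(x)+O(1/r).$$
*The corresponding statements for general $\sigma$ and $v$ follow from (2.2).*

*Proof.* Since $U$ is bounded, iterating Lemma 6.1 about $\rho/6$ times gives $\overline U(\rho)-\underline U(\rho)=O(\rho^{-n})$. By (6.1) and (6.2), for all $r\ge\rho$ and all $x$,
$$\underline U(\rho)-C\rho^{-n}\le U(r,x)\le\overline U(\rho)+C\rho^{-n}.$$
The oscillation of $U$ on $\{r\ge\rho\}$ is therefore $O(\rho^{-n})$, and $U$ converges to a constant $K$ at this rate. This constant does not depend on $n$, because $\Phi_n^*=\lambda r+\kappa\log r+w_0^*+O(1/r)$ for every $n$. ∎

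The functions $\Phi_n^*$ do not involve $\eta$, so the target radius affects the expansion only through $K$.

## 7. Locating the stochastic laylines

Let $\xi(r,x)=c+V(r,\pi-x)-V(r,x)$. Lemma 2.2 with $S=0$ shows that $\xi(r,\pi)=0$ and that $\xi\ge0$. As in [5, Theorem 4.2], the *no-tacking region* is $\{\xi>0\}$, and the *tacking region* is $\{\xi=0\}$. By (6.4) and the inequality $\Delta\Phi_n^*\ge0$,
$$\xi(r,x)\ge c/2\qquad\text{for }x\le\tfrac\pi2\text{ and large }r.\tag{7.1}$$

**Lemma 7.1.** *For large $r$ and $x<\frac\pi2$, the function $V$ is of class $C^{1,2}$ and satisfies $\mathcal LV+1=0$. Uniformly for $x\le\frac\pi2-\frac\delta2$, we have $V_r=\lambda+O(1/r)$ and $V_x=O(1)$.*

*Proof.* Fix a large $\bar r$, and let $z$ belong to the rectangle $\mathcal R=\{|r-\bar r|<2,\ |\phi|<\frac\pi2\}$. Let $Z^0$ be the motion without tacks, and $S_0$ its exit time from $\mathcal R$. This time is bounded, since $f\ge1/\sqrt2$ on $\mathcal R$.

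Consider an admissible strategy $A$ with first tacking time $S_1$, and let $S=S_0\wedge S_1$. The two inequalities of Lemma 2.2, together with (7.1), give
$$J(z,A)\ge\mathbb E_z[S+V(Z^0_S)]+\tfrac c2\,\mathbb P_z\{S_1\le S_0\}\ge V(z)+\tfrac c2\,\mathbb P_z\{S_1\le S_0\}.$$
Along a minimizing sequence, the probability tends to $0$. Since $V$ is locally bounded, we obtain
$$V(z)=\mathbb E_z[S_0+V(Z^0_{S_0})].\tag{7.2}$$

On $\mathcal R$, the operator $\mathcal L$ is uniformly parabolic, with $r$ as the time variable. Its coefficients are Lipschitz, uniformly in $\bar r$. We use two classical facts about such operators [9, Chapter 3]:

- The Dirichlet problem with continuous boundary data and a Lipschitz right-hand side has a classical solution.
- On compact subsets, the Hölder norms of $u$, $u_r$, $u_\phi$ and $u_{\phi\phi}$ are bounded by a constant times the sum of $\sup|u|$ and the Lipschitz norm of $\mathcal Lu$.

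By Itô's formula and the monotone class theorem, $z\mapsto\mathbb E_z[S_0+\psi(Z^0_{S_0})]$ is therefore a classical solution of $\mathcal Lu+1=0$ for every bounded Borel function $\psi$. Choose bounded Borel functions $\psi_1\le V\le\psi_2$ on $\partial\mathcal R$ that agree a.e. for the exit laws from a countable dense set of starting points. The two associated solutions coincide by continuity, and by (7.2) they equal $V$.

Finally, apply the interior estimate to $u=V-K-\Phi_1$. On $\mathcal R$, we have $u=O(1/\bar r)$ by (6.4), and $\mathcal Lu$ has Lipschitz norm $O(\bar r^{-2})$ by (4.5). This gives the bounds on $V_r$ and $V_x$. ∎

**Theorem 7.2.** *Let $\sigma=v=1$, $c>0$, $\eta\ge0$ and $n\ge1$. There are constants $C$ and $r_1$ such that for $r\ge r_1$ and $x\in[0,\pi]$:*

*(a) if $x\le\beta_n(r)-Cr^{-n/2}$, then $(r,x)$ is in the no-tacking region;*

*(b) if $x\ge\beta_n(r)+Cr^{-n/2}$, then $(r,x)$ is in the tacking region.*

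*In particular, the boundary between the two regions lies within $O(1/r)$ of $x=b$.*

*Proof.* (a) For $x\le\frac\pi2$, use (7.1). For $x=\frac\pi2+y$ with $y\le\delta_n(r)$, we deduce from (6.4), (4.7) and Lemma 4.2 that
$$\xi(r,x)=c-\Delta\Phi_n(r,y)+O(r^{-n})\ge\tfrac\lambda3\,\delta_n(r)\,\big(\delta_n(r)-y\big)^2-O(r^{-n}).$$
Since $\delta_n(r)\to\delta>0$, this proves (a).

(b) Let $\psi(r,x)=c+V(r,\pi-x)$. By Lemma 7.1 and (5.1), for $x\ge\beta_n(r)$ and large $r$, this function is $C^{1,2}$ and satisfies $\mathcal L\psi+1\ge\lambda\delta/4$. In the same region, $\psi-V=\xi=O(r^{-n})$, by (6.4) and Lemma 4.2.

Let $\ell=C_1\bar r^{-n/2}$, with $C_1$ to be chosen. Let $\bar z=(\bar r,\bar x)$ satisfy $\bar x\ge\beta_n(\bar r)+2\ell$. For large $\bar r$, we have $\ell\le1$ and $|\beta_n'|\le1$ near $\bar r$. The set
$$\mathcal B=\{|r-\bar r|\le\ell,\ |x-\bar x|\le\ell,\ x\le\pi\}$$
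is then contained in $\{x\ge\beta_n(r)\}$. Hence $\psi-V\le C_2\bar r^{-n}$ on $\mathcal B$, with $C_2$ independent of $C_1$. Define
$$u(r,x)=\psi(r,x)-\frac{\lambda\delta}{20}\big((r-\bar r)^2+(x-\bar x)^2\big),\qquad C_1^2=\frac{20\,C_2}{\lambda\delta}.$$
On $\mathcal B$, we have $\mathcal Lu+1\ge0$ and $u\le\psi$. Moreover, $u\le V$ at the points of $\mathcal B$ where $|r-\bar r|=\ell$ or $|x-\bar x|=\ell$.

Take any admissible strategy $A$ from $\bar z$. Let $S$ be the first time at which the boat tacks or reaches one of these points; recall that it must tack on reaching $x=\pi$. In either case, $cN_S+V(Z_S)\ge u(Z_{S-})$. By Lemma 2.2 and Itô's formula,
$$J(\bar z,A)\ge\mathbb E_{\bar z}[S+u(Z_{S-})]\ge u(\bar z)=\psi(\bar z).$$
Thus $V(\bar z)\ge\psi(\bar z)$, which means that $\xi(\bar z)=0$.

The last assertion follows by taking $n=2$ and using Lemma 4.2. ∎

**Remark 7.3.** For general parameters, the limiting tacking angle is $b=\frac\pi2+\Gamma^{-1}(c\sigma^2\wedge c_2)$. It depends on neither $v$ nor $\eta$. It lies before the layline if $c\sigma^2<c_1$ and beyond it if $c\sigma^2>c_1$. It coincides with the compulsory tack exactly when $c\sigma^2\ge c_2$. If the curve $\theta=\gamma(r)$ conjectured in [5, Appendix B] exists, then $\gamma(r)=\frac\pi4-\delta+O(1/r)$.

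## 8. Conclusion and open questions

For every positive tacking cost, we have replaced the exponential bound (1.1) by a two-sided estimate whose error does not depend on the length of the race. We have also expanded the value function, and located the boundary of the tacking region, to all orders at large distances.

We have not computed the constant $K(c,\eta)$, which depends on the final approach to the target. Nor have we proved that the boundary of the tacking region is a single curve, or that an exactly optimal strategy exists. The conjecture of [5, Appendix B] therefore remains open, and Theorems 6.2 and 7.2 give the behavior at infinity that the conjectured solution must have.
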